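\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Streak}{\textsc{Streak}}
\newcommand{\Sieve}{\textsc{Sieve-Streaming}}

\title{Streaming Weak Submodularity: \\ A Short Proof with a Better Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objectives that arise in feature selection are often only weakly submodular, and the features may be too numerous to store. \citet{EDFK17} proved that their one pass algorithm \Streak{} approximates the maximum of a $\gamma$-weakly submodular function under a cardinality constraint, provided that the stream is randomly ordered. Their ratio is of order $\gamma^3$. We give a short, self-contained proof of this theorem, whose only probabilistic step is to delete one element from the stream. For the same algorithm and under the same assumptions, the proof yields the larger ratio $(1-\eps)\gamma/(2+\gamma)$.
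\end{abstract}

\section{Introduction}
Let $f$ be a monotone nonnegative set function on a ground set $\cN$ whose elements are revealed one at a time. We wish to select at most $k$ elements of large joint value while storing only a few. When $f$ is submodular, it suffices to accept each element whose marginal value clears a suitable threshold, because a rejected element can only become less useful later. When $f$ is merely $\gamma$-weakly submodular, a rejected element can become much more useful. Indeed, \citet{EDFK17} showed that for $\gamma = 1/2$ and an adversarial order, sublinear memory permits no constant ratio.

Their main theorem is that a random order removes this obstacle. Their deterministic algorithm \Streak{}, which is not told $\gamma$, stores $\bigO(\eps^{-1}k\log k)$ elements and has approximation ratio $(1-\eps)R(\gamma)$, where
\[
  R(\gamma) = \frac{\gamma}{2}\left(3 - e^{-\gamma/2} - 2\sqrt{2-e^{-\gamma/2}}\right)
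\]
\citep[Theorems 5.5 and 5.6]{EDFK17}. Their proof conditions on the entire past whenever an optimal element arrives, so it can use only the optimal elements that are still unseen. It must therefore bound the value of a random subset of the optimum by induction, control the correlation between this subset and the current solution, and balance two estimates that depend on a failure probability. This takes eight lemmas, three observations, a proposition and an intermediate theorem.

We avoid these three steps by comparing the current solution with the \emph{whole} optimum, including the elements already rejected. This gives the following.
\begin{itemize}
  \item A proof of the full theorem from one short lemma and one inequality that holds for every arrival order. It relies on no outside result.
  \item The ratio $(1-\eps)\gamma/(2+\gamma)$ for the unmodified \Streak{} and every $k$. By comparison, $R(\gamma) \le \gamma^3/32$. At $\gamma=1$ the constant rises from about $0.016$ to $1/3$.
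\end{itemize}

\section{Related Work}
\citet{DK11} proved that the offline greedy algorithm has ratio $1-e^{-\gamma}$ for $\gamma$-weakly submodular functions, and \citet{HFWK19} showed that no algorithm making polynomially many value queries has a better constant. In the streaming model, \citet{BMKK14} obtained the ratio $1/2-\eps$ for submodular functions with \Sieve{}, which runs a threshold rule for a geometric grid of thresholds. \Streak{} adapts this design. Our treatment of the grid, including the creation of instances in midstream and the memory count, follows \citet{BMKK14} and \citet{EDFK17}, with a simpler case distinction.

The tools that we use for a single threshold also have precedents. Splitting each gain into the threshold and a surplus is standard for prophet inequalities and posted prices \citep{SC84,FGL15}. The fact that rejected elements do not affect a greedy run underlies the distributed algorithm of \citet{BENW15}. For random order streams and submodular objectives, \citet{ASS19} and \citet[Lemma 2.2]{LRVZ21} use the idea that an element not yet selected may be treated as if it were still to come.

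The closest argument that we know is due to \citet[Section 1.2]{ABHKM26}, who study the submodular secretary problem. They combine uniform arrival times, the surplus over a price (their \emph{score}), and a coupling with the run from which one element is deleted. With a varying price and a differential inequality, they obtain the ratio $1-1/e-\bigO(\log(k+1)/\sqrt{k})$ for monotone submodular functions. We use the same three tools and claim none of them as new. Our contribution is to show that they apply to \Streak{} under weak submodularity, and that for a fixed threshold a single pointwise inequality completes the analysis, with no error term in $k$.

\section{Preliminaries}
The ground set $\cN$ is finite and nonempty, and $k\ge 1$. The function $f\colon 2^{\cN}\to\mathbb{R}_{\ge 0}$ is monotone, and $f(\varnothing)$ may be positive. We write $f(B\mid A) = f(A\cup B)-f(A)$ and identify an element $u$ with the set $\{u\}$. We fix a set $OPT$ that maximizes $f$ among the sets of size at most $k$.

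\begin{definition}[Weak Submodularity, \citealp{DK11,EDFK17}]
Let $\gamma\in[0,1]$. The function $f$ is $\gamma$-weakly submodular for the integer $k$ if
$\sum_{u\in B\setminus A} f(u\mid A) \ge \gamma\cdot f(B\mid A)$
whenever $|A|\le k$ and $|B\setminus A|\le k$.
\end{definition}

We assume this throughout, and use it only with $B=OPT$. Since $f$ is monotone and $f(u\mid A)=0$ for $u\in A$, this case gives
\begin{equation}\label{eq:weak}
  \sum_{u\in OPT} f(u\mid A) \ge \gamma\cdot[f(OPT)-f(A)] \qquad\text{whenever } |A|\le k \enspace.
\end{equation}

\begin{definition}[Approximation Ratio]
An algorithm has approximation ratio $\rho$ if it returns at most $k$ elements, and their expected value is at least $\rho\cdot f(OPT)$ when $\cN$ arrives in a uniformly random order.
\end{definition}

The next section states the results and outlines the argument. Complete proofs appear in the Appendix.

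\section{Streaming Algorithms}
Both algorithms below are those of \citet{EDFK17}. Section~\ref{ssc:with} treats the threshold rule with a given target value $\tau$. Section~\ref{ssc:without} treats \Streak{}, which tries many targets in parallel.

\subsection{Algorithm with a given \texorpdfstring{$\tau$}{tau}}\label{ssc:with}
Algorithm~\ref{alg:threshold} demands a $1/k$ share of the target from each element that it accepts. We show that it meets the target in expectation whenever the target is not too large.

\begin{algorithm}[ht]
\caption{\textsc{Threshold Greedy}$(f,k,\tau)$}\label{alg:threshold}
\begin{algorithmic}
  \STATE $S\gets\varnothing$.
  \FOR{each arriving element $u$}
    \STATE Add $u$ to $S$ if $|S|<k$ and $f(u\mid S)\ge\tau/k$. Otherwise, reject $u$.
  \ENDFOR
  \RETURN $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:threshold}
If $0\le\tau\le\frac{\gamma}{2+\gamma}\cdot f(OPT)$, then the output $S$ of Algorithm~\ref{alg:threshold} satisfies $\bE[f(S)]\ge\tau$.
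\end{theorem}

For the analysis, we generate the random order by giving each element $u$ an independent arrival time $t_u$, uniform in $[0,1]$. Let $t$ be one more independent uniform time. For $x\in[0,1]$, let $S_x\subseteq S$ consist of the elements accepted strictly before time $x$. Define the \emph{surplus} of an element $u$ at a set $A$ by
\[
  g(u,A)=
  \begin{cases}
    \max\{f(u\mid A)-\tau/k,\;0\} & \text{if } |A|<k \enspace,\\
    0 & \text{otherwise}\enspace.
  \end{cases}
\]
The algorithm collects the surplus of each element at that element's own arrival time, whereas \eqref{eq:weak} measures all the optimal elements against one common set. The following lemma connects the two.

\begin{lemma}\label{lem:delete}
For every $u\in\cN$, $\bE[g(u,S_t)]\le\bE[g(u,S_{t_u})]$.
\end{lemma}

The theorem then comes down to two cases. If $S$ fills up, the thresholds alone add up to $\tau$. If it does not, then \eqref{eq:weak} shows that $f(S)$ and the total surplus of $OPT$ at $S_t$ cannot both be small.

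\subsection{Algorithm without a given \texorpdfstring{$\tau$}{tau}}\label{ssc:without}
\Streak{} (Algorithm~\ref{alg:streak}) takes a parameter $\eps\in(0,1)$. It uses the largest singleton value $m$ seen so far to decide which powers of $1-\eps$ to try as targets.

\begin{algorithm}[ht]
\caption{\Streak$(f,k,\eps)$}\label{alg:streak}
\begin{algorithmic}
  \STATE $m\gets 0$. Initially no instance of Algorithm~\ref{alg:threshold} is running.
  \FOR{each arriving element $u$}
    \STATE If $f(u)\ge m$, set $m\gets f(u)$ and $u_m\gets u$.
    \STATE Let $W$ be the set of integer powers of $1-\eps$ in the interval $[(1-\eps)m/(9k^2),\; mk]$.
    \STATE Discard the instances whose target is outside $W$.
    \STATE Start an instance for each target in $W$ that lacks one.
    \STATE Feed $u$ to every running instance.
  \ENDFOR
  \RETURN the most valuable of $\{u_m\}$ and the sets held by the running instances.
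\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ratio}
\Streak{} has approximation ratio $(1-\eps)\cdot\frac{\gamma}{2+\gamma}$, which is at least $(1-\eps)R(\gamma)$.
\end{theorem}

The proof observes that either the best singleton is already good enough, or some target close to $\frac{\gamma}{2+\gamma}\cdot f(OPT)$ enters $W$ and stays there. The instance with this target misses only elements that it would have rejected, so Theorem~\ref{thm:threshold} applies to it. For completeness we also include the memory bound.

\begin{theorem}[\citealp{EDFK17}]\label{thm:space}
\Streak{} stores at most $1+k(2+\eps^{-1}\ln(9k^3))$ elements, which is $\bigO(\eps^{-1}k\log k)$ for $k\ge2$.
\end{theorem}

\section{Conclusions}
The guarantee of \Streak{} follows from the fact that a rejected element leaves a threshold run unchanged. \citet{EDFK17} asked for tighter bounds, and Theorem~\ref{thm:ratio} determines the order of the dependence on $\gamma$: it is linear, as is the limit $1-e^{-\gamma}\le\gamma$ of \citet{HFWK19}. We do not claim that the constant is tight. At $\gamma=1$ our bound tends to $1/3$ as $\eps\to0$, while \Sieve{} approaches $1/2$ on submodular functions. Finding the exact ratio of \Streak{} is left open.

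\begin{thebibliography}{10}

\bibitem[Abdi et~al.(2026)]{ABHKM26}
H.~Abdi, K.~Banihashem, M.~Hajiaghayi, S.~Kintali, and D.~Mittal.
Optimal submodular secretary and beyond.
arXiv:2611.17292, 2026.

\bibitem[Agrawal et~al.(2019)]{ASS19}
S.~Agrawal, M.~Shadravan, and C.~Stein.
Submodular secretary problem with shortlists.
In \emph{ITCS}, 2019. arXiv:1809.05082.

\bibitem[Badanidiyuru et~al.(2014)]{BMKK14}
A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and A.~Krause.
Streaming submodular maximization: Massive data summarization on the fly.
In \emph{KDD}, pages 671--680, 2014.

\bibitem[Barbosa et~al.(2015)]{BENW15}
R.~Barbosa, A.~Ene, H.~L. Nguyen, and J.~Ward.
The power of randomization: Distributed submodular maximization on massive datasets.
In \emph{ICML}, 2015.

\bibitem[Das and Kempe(2011)]{DK11}
A.~Das and D.~Kempe.
Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection.
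In \emph{ICML}, 2011.

\bibitem[Elenberg et~al.(2017)]{EDFK17}
E.~R. Elenberg, A.~G. Dimakis, M.~Feldman, and A.~Karbasi.
Streaming weak submodularity: Interpreting neural networks on the fly.
In \emph{NIPS}, pages 4044--4054, 2017. arXiv:1703.02647.

\bibitem[Feldman et~al.(2015)]{FGL15}
Michal Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices.
In \emph{SODA}, 2015.

\bibitem[Harshaw et~al.(2019)]{HFWK19}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications.
In \emph{ICML}, 2019. arXiv:1904.09354.

\bibitem[Liu et~al.(2021)]{LRVZ21}
P.~Liu, A.~Rubinstein, J.~Vondr\'ak, and J.~Zhao.
Cardinality constrained submodular maximization for random streams.
In \emph{NeurIPS}, 2021. arXiv:2111.07217.

\bibitem[Samuel-Cahn(1984)]{SC84}
E.~Samuel-Cahn.
Comparison of threshold stop rules and maximum for independent nonnegative random variables.
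\emph{Annals of Probability}, 12(4):1213--1216, 1984.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:delete}}
Delete $u$ from the stream, keep all the other arrival times, and let $S'_x$ be the set accepted strictly before time $x$ in the resulting run. If $u\notin S_x$, then $u$ has either not yet arrived or been rejected, so $S_x=S'_x$. In particular, $S_{t_u}=S'_{t_u}$. If $u\in S_x$, then $g(u,S_x)=0$. In both cases $g(u,S_x)\le g(u,S'_x)$, and hence
\[
  \bE[g(u,S_t)] \le \bE[g(u,S'_t)] = \bE[g(u,S'_{t_u})] = \bE[g(u,S_{t_u})] \enspace.
\]
The middle step holds because $t$ and $t_u$ are both uniform and independent of the run without $u$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
An accepted element $u$ raises the value of the solution by $\tau/k+g(u,S_{t_u})$, and a rejected element has $g(u,S_{t_u})=0$. Since $f(\varnothing)$ and $g$ are nonnegative,
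\begin{equation}\label{eq:collect}
  f(S) \ge \frac{\tau|S|}{k}+\sum_{u\in OPT} g(u,S_{t_u}) \enspace.
\end{equation}
We claim that, for every outcome of the random times,
\begin{equation}\label{eq:available}
  \frac{\tau|S|}{k}+\sum_{u\in OPT} g(u,S_t) \ge (1+\gamma)\tau-\gamma f(S) \enspace.
\end{equation}
If $|S|=k$, then the left side is at least $\tau$, and the right side is at most $\tau$ because \eqref{eq:collect} gives $f(S)\ge\tau$. If $|S|<k$, then also $|S_t|<k$, so $|OPT|\le k$ and \eqref{eq:weak} give
\[
  \sum_{u\in OPT} g(u,S_t)
  \ge \sum_{u\in OPT} f(u\mid S_t)-\tau
  \ge \gamma f(OPT)-\gamma f(S_t)-\tau
  \ge (1+\gamma)\tau-\gamma f(S) \enspace,
\]
where the last step uses $\gamma f(OPT)\ge(2+\gamma)\tau$ and $S_t\subseteq S$. This proves the claim.

By Lemma~\ref{lem:delete}, the right side of \eqref{eq:collect} is at least the left side of \eqref{eq:available} in expectation. Thus $\bE[f(S)]\ge(1+\gamma)\tau-\gamma\,\bE[f(S)]$, that is, $\bE[f(S)]\ge\tau$. \qed

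\subsection{Proof of Theorem~\ref{thm:ratio}}
Let $\tau_0=\frac{\gamma}{2+\gamma}\cdot f(OPT)$, and let $M=\max_{u\in\cN}f(u)$ be the final value of $m$. If $M\ge\tau_0$, then $\{u_m\}$ achieves the claimed ratio. Otherwise $\tau_0>0$, and we let $\tau$ be the integer power of $1-\eps$ with $(1-\eps)\tau_0<\tau\le\tau_0$. This value does not depend on the arrival order. Using \eqref{eq:weak} with $A=\varnothing$, and then $\gamma\le k$, we get
\[
  (1-\eps)M < \tau \le \gamma f(OPT) \le \gamma f(\varnothing)+k\,[M-f(\varnothing)] \le kM \enspace.
\]
So $\tau$ is never below the interval that defines $W$. It enters $W$ as soon as $mk\ge\tau$, which eventually happens, and it then remains there. Every element $u$ that the instance with target $\tau$ misses has $f(u\mid\varnothing)\le f(u)<\tau/k$. A run started at the beginning of the stream would have rejected all these elements, so the instance ends with the same set as that run. By Theorem~\ref{thm:threshold}, the expected value of this set is at least $\tau>(1-\eps)\tau_0$, and the output of \Streak{} is no worse.

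Finally, $1\le 2-e^{-\gamma/2}\le 1+\gamma/2\le(1+\gamma/4)^2$, and therefore
\[
  R(\gamma)=\frac{\gamma}{2}\left(\sqrt{2-e^{-\gamma/2}}-1\right)^2 \le \frac{\gamma^3}{32} \le \frac{\gamma}{2+\gamma} \enspace.
  \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:space}}
If $m=0$, then $W$ is empty. Otherwise the endpoints of the interval that defines $W$ have ratio $9k^3/(1-\eps)$, so
\[
  |W| \le 2+\frac{\ln(9k^3)}{-\ln(1-\eps)} \le 2+\eps^{-1}\ln(9k^3) \enspace.
\]
The algorithm stores $u_m$ and at most $k$ elements for each target in $W$. \qed

\end{document}
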